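# The Limits of Optimizing Learnability in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norman (2022) shows that impatient players cannot learn pure, approximately optimal play in a class of games defined by a maxmin inequality. I show that, with two players, this inconsistency occurs exactly when the repeated game has no equilibrium with a deterministic path. The set of such games is not semialgebraic, even among 2×2 games at a fixed discount factor, so no finite maxmin test describes it. In every other two-player game, beliefs tailored to the game make ε-optimal play learnable with memory and period $O(\log(1/\varepsilon))$. A single 2×2 game shows that this order is necessary for pure play. The period bound fails with three players: there are games with $O(\log(1/\varepsilon))$ actions in which learnable pure ε-optimal play exists but cannot have period below $\varepsilon^{-1/4}$. Deciding whether the inconsistency occurs in a three-player game is PSPACE-hard. *Journal of Economic Literature* Classification: C63; C73; D83.

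Key Words: Repeated games; Bayesian learning; optimizing learnability; bounded memory; Sturmian sequences.

## 1 Introduction

Bayesian players who optimize, and who learn to predict one another, eventually play like an approximate equilibrium of the repeated game (Kalai and Lehrer 1993). Nachbar (1997, 2005) finds a conflict between these two premises when beliefs must be able to learn every member of a rich strategy set. Norman (2022) responds by asking only that optimal play be learned. His Proposition 1 shows that the conflict survives for pure play if the stage game satisfies an inequality called MM\* and the discount factors are below some $\bar\lambda$. His Proposition 2 is a positive result for coordination games with bounded memory. The failure of MM\* has since been adopted as a hypothesis by Kang (2026).

In this paper, I ask how far these two propositions can be taken. With two players, the negative result and bounded-memory learning under suitably chosen beliefs meet at a common boundary: the existence of an equilibrium with a deterministic path (Theorem 1). One might hope to describe this boundary by sharpening MM\*. That is impossible, because already in a two-parameter family of 2×2 games it is a staircase with infinitely many steps (Theorem 2).

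My main results concern how complicated learnable optimal play has to be. The standard way to simplify an equilibrium is to round its continuation payoffs to a grid (Kalai and Stanford 1988), which gives cycles of length polynomial in $1/\varepsilon$. For two players, I show that length $O(\log(1/\varepsilon))$ always suffices (Theorem 3), and that this order is optimal (Theorem 4). For three players, a power of $1/\varepsilon$ can be necessary in games with only logarithmically many actions, and locating the boundary is PSPACE-hard (Theorem 5).

Two restrictions apply throughout. The beliefs in the positive results are tailored to the game. The negative results concern play that is either pure, or of bounded memory with beliefs able to learn all pure play of that memory. Some such restriction is needed, since correct beliefs in a mixed stage-game equilibrium are always available.[1]

[1] Noguchi (2015) obtains convergence in general games with smooth near-optimal behavior, which need be neither pure nor of bounded memory.

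**Informal Motivation** Suppose that player 2 can pay player 1 a fixed sum in any period. Once play is predictable, payments must be frequent enough to deter player 1 from deviating, and rare enough to deter player 2. When these demands almost conflict, the payments must be spread as evenly as possible. If the only acceptable frequency is irrational, then no cycle is acceptable, and better approximations need longer cycles.

With two players, matters never get much worse than this. One can cut a path at dates where player 1's constraint matters most, and reassemble the pieces in the way that player 2 likes best. Three players, however, can take turns checking overlapping stretches of play. Their constraints can then force the path to carry out a long computation.

## 2 The Model

There are two players until Theorem 5. Player $i$ has a finite action set $\Sigma_i$, payoffs $u_i:\Sigma\to[0,1]$ and a discount factor $\lambda_i\in(0,1)$. Let $\lambda=\max_i\lambda_i$. Actions are publicly observed, and payoff streams are evaluated by their discounted averages. Player $i$'s minmax payoff, with mixed actions allowed, is $\phi_i$.

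A vector $f$ of behavior strategies induces a measure $\mu_f$ on paths $z=(z_0,z_1,\dots)$. Player $i$'s belief is represented by a behavior strategy $\sigma^i$ for his opponent. He *weakly learns to predict the path of* $f$ if:

i. every history possible under $f$ is possible under $(f_i,\sigma^i)$; and

ii. for every $\eta>0$, $\mu_f$-almost surely, his forecast of the opponent's next action is within $\eta$ of the truth on a set of dates of density 1.

A product set $\widehat F$ of strategy vectors is *ε-consistent* if each $\widehat F_i$ contains an $f_i$ that is an ε-best response to $\sigma^i$ after every history possible under $(f_i,\sigma^i)$. It satisfies *pure weak optimizing learnability* if these $f_i$ can be chosen pure, with both players weakly learning to predict their path (Norman 2022, Definition 4).

The set satisfies Nachbar's condition *CSP* if two things hold. First, for every pure $g_i\in\widehat F_i$ and every map from $\Sigma_i$ to $\Sigma_{-i}$, some pure $g_{-i}\in\widehat F_{-i}$ plays the image of $g_i$'s action on a density-1 set of dates along their path. Second, for some $\nu>0$, every $f_i\in\widehat F_i$ has a pure $g_i\in\widehat F_i$ whose actions it always plays with probability above $\nu$.

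Let $F^\kappa$ be the set of vectors that depend only on the last $\kappa$ action profiles. It satisfies CSP, since relabeling actions and selecting a most likely action both preserve memory. Call beliefs *κ-cautious* if the players weakly learn to predict the path of every pure vector in $F^\kappa$. The uniform priors of Norman's Proposition 2 are an example.

**Definition 1** *A vector $f$ is* ε-optimal on its path *if each $f_i$ is an ε-best response to $\sigma^i$ after every history possible under $f$. It is an* ε-solution *if there are beliefs under which it is ε-optimal on its path and either:*

*a. $f$ is pure and the players weakly learn to predict its path; or*

*b. for some $\kappa$, $f\in F^\kappa$ and the beliefs are κ-cautious.*

*The repeated game is* learnable *if it has an ε-solution for every $\varepsilon>0$.*

For a path $z$ and an action profile $a$, write

$$v_i(t)=(1-\lambda_i)\sum_{k\ge0}\lambda_i^k u_i(z_{t+k}),\qquad c_i(a)=(1-\lambda_i)\max_{a_i'}u_i(a_i',a_{-i})+\lambda_i\phi_i .$$

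**Definition 2** *A path is* δ-enforceable *if $v_i(t)\ge c_i(z_t)-\delta$ for all $i$ and $t$. It is* enforceable *if this holds with $\delta=0$.*

By the usual argument with minmax punishments (cf. Abreu 1988), the enforceable paths are exactly the deterministic paths of Nash equilibria. The *period* of an eventually periodic path is the least period of its cycle. Pure strategies with bounded memory, or with finitely many states, always generate an eventually periodic path.

## 3 An Exact Inconsistency Result

The conclusion of Norman's Proposition 1 is the negation of statement i below. Statement ii asks for bounded-memory learning with a free choice of cautious priors.

**Theorem 1** *For any two-player game and discount factors, learnability is equivalent to each of the following:*

*i. for every $\varepsilon>0$, there are beliefs and a CSP set that is ε-consistent and satisfies pure weak optimizing learnability;*

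*ii. for every $\varepsilon>0$, there are $\kappa$, κ-cautious beliefs and a vector in $F^\kappa$ that is ε-optimal on its path;*

*iii. there is an enforceable path.*

**Corollary 1** *Learnability is preserved when discount factors rise. The conclusion of Norman's Proposition 1 holds for some $\bar\lambda>0$ if and only if the stage game has no pure Nash equilibrium. The largest valid $\bar\lambda$ is then the infimum of the common discount factors admitting an enforceable path, or 1 if there are none.*

The proofs are in Appendix A. Condition iii refers to infinite paths, whereas MM\* can be read from the payoff matrix: it says that each player's best payoff from a pure action, when the opponent picks the best reply least favorable to him, is below his minmax payoff. Could a better inequality of this kind replace condition iii?

Consider Figure 1. Here $\lambda$ is a common discount factor, $K=1/(1-\lambda)$ and $M=5K^2$. The free parameters are $\gamma\in(0,K]$ and $\beta\ge1$, which determine

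$$e=\frac{\gamma}{M+K},\qquad b=\frac{\beta}{K-1}.$$

Payoffs are shown before rescaling to $[0,1]$.

| | $L$ | $R$ |
|---|---|---|
| $U$ | $Me,\ -Mb$ | $-M(1-e),\ M\max\{1-b,0\}$ |
| $D$ | $-e,\ b$ | $1-e,\ b-1$ |

Figure 1: the game $G(\gamma,\beta)$

Both minmax payoffs are zero, and there is no pure stage-game equilibrium. The game satisfies MM\* exactly when $b<1$, so Corollary 1 strictly enlarges Norman's class. For $\rho\in[0,1]$, define

$$A(\rho)=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\lfloor k\rho\rfloor,\qquad B(\rho)=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\lceil k\rho\rceil .$$

**Theorem 2** *Fix any common discount factor $\lambda$. The game $G(\gamma,\beta)$ is learnable if and only if $\gamma\le A(\rho)$ and $B(\rho)\le\beta$ for some $\rho\in[0,1]$. The set of learnable 2×2 games is not semialgebraic. If $\lambda>1/2$, neither is its intersection with MM\*.*

The proof is in Appendix B. By the Tarski–Seidenberg theorem, any condition built from finitely many arithmetic operations, comparisons, and maxima or minima over pure or mixed actions is semialgebraic. No such condition can therefore make Norman's Proposition 1 exact.

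The series $A$ and $B$, and the evenly spaced "Sturmian" sequences behind them, are well known in the theory of contracted rotations (see Laurent and Nogueira 2018, and Bugeaud and Dubickas 2005 for a closely related extremal property). What Theorem 2 adds is their appearance as the boundary of learnability. Berg and Kitti (2014) study fractal sets of equilibrium payoffs in a given game, whereas the set here is a set of games.

## 4 The Complexity of Learnable Play

**Two players** Let $m=\min_i|\Sigma_i|$ and

$$\ell(\varepsilon)=\left\lceil\frac{\log(1+3/\varepsilon)}{\log(1/\lambda)}\right\rceil .$$

**Theorem 3** *In every learnable two-player game, and for every $\varepsilon\in(0,1)$, the requirements in statements i and ii of Theorem 1 can each be met by a pure vector with memory $(m+1)\ell(\varepsilon)$ whose path is periodic with period at most $m\ell(\varepsilon)$.*

The proof is in Appendix A. Its key step is the cutting and reassembling described in the introduction. Abreu and Sannikov (2014) also exploit binding constraints in two-player games, in their case to bound the number of extreme equilibrium payoffs under public randomization. No public randomization is available here.

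**Theorem 4** *For every common discount factor $\lambda$, there are a learnable 2×2 game and a constant $C$ with the following property. For all sufficiently small $\varepsilon$, the memory of every bounded-memory ε-solution, and the period of every pure ε-solution with an eventually periodic path, are at least*

$$\frac{\log(1/\varepsilon)}{3\log(1/\lambda)}-C .$$

*If $\lambda\ge2/3$, the game satisfies MM\*.*

The proof is in Appendix B. The game lies on the boundary in Theorem 2, at the frequency $\rho=(3-\sqrt5)/2$. Thus, for 2×2 games, Theorem 3 is asymptotically optimal up to a factor of six for the period and nine for the memory.

**Three players** Now let each belief specify a behavior strategy for each of two opponents, and let $\phi_i$ be the minmax over independent mixed actions. Definitions 1 and 2 are unchanged. Learnability is still equivalent to the existence of an enforceable path, and a grid argument gives pure ε-solutions of period $O(\varepsilon^{-3})$ (Appendix C). This power of $1/\varepsilon$ cannot be replaced by a logarithm.

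**Theorem 5** *Fix any common discount factor $\lambda$.*

*i. For every sufficiently small $\varepsilon$, there is a learnable three-player game, with payoffs in $[0,1]$ and $O(\log(1/\varepsilon))$ actions per player, in which every pure ε-solution with an eventually periodic path has period at least $\varepsilon^{-1/4}$.*

*ii. If $\lambda$ is rational, it is PSPACE-hard to decide whether a three-player game with rational payoffs is learnable. This remains so when $\varepsilon$ is given in binary and the game is promised either to be learnable or to have no ε-solution.*

The proof is in Appendix C. With two players and equally many actions, Theorem 3 would give period $O(\log^2(1/\varepsilon))$. The two-player version of the promise problem in part ii is in NP, since Lemmas 2 and 3 below show that a polynomially long $(\varepsilon/3)$-enforceable cycle is a certificate.

A different contrast between two and three players is known for *finding* an equilibrium of a repeated game, where existence is guaranteed (Littman and Stone 2005; Borgs et al. 2010). Conitzer and Sandholm (2003) prove PSPACE-hardness of pure-equilibrium existence in Markov games with unobserved states. The games in Theorem 5 have a single state and perfect monitoring.

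## 5 Conclusion

With two players, Norman's inconsistency extends exactly to the repeated games with no enforceable path, and no semialgebraic condition identifies those games. In all other two-player games, logarithmic memory and period suffice, and are sometimes needed. With three players, the required period can be a power of $1/\varepsilon$. I have not determined the best exponent, nor whether a single three-player game can require such a period as $\varepsilon\to0$.

## Appendix

### A Proofs of Theorems 1 and 3

The first lemma adapts the purification step of Nachbar (2005, Lemma 2). It holds for two or three players.

**Lemma 1** *Let $f$ be an ε-solution. Let $g$ be the pure vector that always takes the most likely actions of $f$, with ties broken by a fixed order. Put $\nu=1$ if $f$ is pure, and $\nu=1/\max_i|\Sigma_i|$ otherwise. Then there is a δ-enforceable path for $\delta=\varepsilon/(\nu(1-\lambda))$. If the path of $g$ is eventually periodic, the repetition of its cycle is such a path.*

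**Proof.** If $f\in F^\kappa$, then $g\in F^\kappa$. So in both cases of Definition 1, the players weakly learn to predict the path $z$ of $g$. Every initial history of $z$ is possible under $f$.

Fix a player $i$. At date $t$ along $z$, let $V_t$ be his optimal subjective value. Let $Q_t$ be his value from taking his action in $z_t$ and optimizing afterwards. Let $\eta_t$ be the probability he assigns to an opponent departing from $z_t$.

A myopic best reply to any forecast earns at least $\phi_i$, so $V_t\ge c_i(z_t)-\eta_t$. Since $f_i$ is ε-optimal and takes the action in $z_t$ with probability at least $\nu$, we have $\nu(V_t-Q_t)\le\varepsilon$. Finally,

$$Q_t\le(1-\lambda_i)u_i(z_t)+\lambda_iV_{t+1}+\eta_t .$$

Iterating the last two inequalities and using the first gives

$$v_i(t)\ge c_i(z_t)-\delta-E_i(t),\qquad E_i(t)=2\sum_{k\ge0}\lambda_i^k\eta_{t+k}.$$

Weak learning implies that the time averages of $\eta_t$, and hence of $E_i(t)$, tend to zero. We can therefore choose $t_n\ge n$ with $\sum_i\sum_{k<n}E_i(t_n+k)<1/n$. Discounted values are continuous on the compact space of paths, so any limit point of the paths $(z_{t_n},z_{t_n+1},\dots)$ is δ-enforceable. If $z$ is eventually periodic, such a limit point repeats its cycle. ■

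**Lemma 2** *Suppose that a two-player game has an enforceable path, and that $\delta>0$ and the integer $\ell$ satisfy $\lambda^\ell(1+\delta)\le\delta$. Then there is a periodic δ-enforceable path with period at most $m\ell$.*

**Proof.** Label the players so that player 2 has $m$ actions. Along an enforceable path $z$, put

$$s(t)=v_1(t)-c_1(z_t)+\delta\in[\delta,1+\delta].$$

Let $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $\lambda_1^ts(t)\le\lambda_1^{t_j}s(t_j)$. Then $t_{j+1}-t_j\le\ell$, and

$$\lambda_1^{t_{j+1}-t}s(t_{j+1})\le s(t)\qquad(t_j\le t<t_{j+1}).\tag{1}$$

The *type* of $t_j$ is player 2's action at that date. A *segment* is a list $z_{t_j},\dots,z_{t_{j+1}-1}$ together with the type of $t_{j+1}$, which I call its final type. There are finitely many distinct segments.

Because $c_1$ depends only on player 2's action, each type $a$ that occurs has a well-defined vector

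$$y(a)=\big(c_1(a)-\delta,\ \sup\{v_2(t_j):t_j\text{ has type }a\}\big).$$

Choose a segment $w(a)$, starting with type $a$, such that the supremum is unchanged when restricted to occurrences of $w(a)$. Let $n(a)$ be its final type.

I claim that, if $w(a)$ is followed by continuation values at least $y(n(a))$, then the constraints of δ-enforceability hold throughout $w(a)$, and its initial values are at least $y(a)$. To see this, compare with any occurrence of $w(a)$ in $z$, starting at $t_j$. Player 1's terminal value falls by at most $s(t_{j+1})$. By (1), his value at each date $t$ of the segment is then at least $v_1(t)-s(t)=c_1(z_t)-\delta$. Player 2's terminal value does not fall, so none of her values fall. Her constraints therefore hold, and taking the supremum over occurrences shows that her initial value is at least $y_2(a)$. This proves the claim.

The map $n$ has a cycle of length at most $m$, through a type $a$ say. Concatenate the corresponding segments into a word $w$ of length at most $m\ell$. Let $T$ map continuation values after $w$ to values at its start. This map is an increasing contraction, and the claim gives $Ty(a)\ge y(a)$. Its fixed point, which is the value of repeating $w$ forever, is therefore at least $y(a)$. Applying the claim once more to each segment shows that this periodic path is δ-enforceable. ■

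**Lemma 3** *Let $\varepsilon\in(0,1)$, let $z$ be a periodic $(\varepsilon/3)$-enforceable path with period $p$, and let $\kappa\ge p+\ell(\varepsilon)$. Then a pure $g\in F^\kappa$ with path $z$ meets the requirements in each of statements i and ii of Theorem 1 for this $\varepsilon$.*

**Proof.** Write $\ell=\ell(\varepsilon)$. Call a history shorter than $\kappa$ *conforming* if it is an initial history of $z$. Call any other history conforming if its last $\kappa$ profiles appear consecutively in $z$. A conforming history determines a next profile, since $\kappa\ge p$.

Let $g$ play that profile after conforming histories, and a fixed profile otherwise. Let $\sigma^i$ agree with $g_{-i}$ after conforming histories, and minmax player $i$ otherwise. All these strategies have memory $\kappa$.

Suppose that $i$ first departs from $z$ at date $s$. The histories of lengths $s+1,\dots,s+\ell$ are then nonconforming. This is clear for those shorter than $\kappa$. For the others, the last $\kappa$ dates include $s-p$ and $s$, at which the profiles differ. His value at date $s$ is thus at most

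$$c_i(z_s)+\lambda^\ell\le v_i(s)+2\varepsilon/3 .$$

Hence $g_i$ is a $(2\varepsilon/3)$-best response to $\sigma^i$ everywhere along $z$. The pair $(g_i,\sigma^i)$ generates $z$ with certainty, and forecasts along $z$ are correct. This gives statement i with $\widehat F=F^\kappa$.

For statement ii, give $\sigma^i$ prior probability $1-\varepsilon/3$, and divide the rest equally among the finitely many pure strategies in $F^\kappa_{-i}$. Along the path of any pure vector in $F^\kappa$, the product of the probabilities assigned to the opponent's actions is bounded away from zero. Those probabilities tend to one, so the beliefs are κ-cautious. Along $z$, the posterior on $\sigma^i$ never falls below $1-\varepsilon/3$. The gain from deviating is therefore at most $\varepsilon$. ■

**Proof of Theorems 1 and 3.** Statement ii implies learnability by definition. So does statement i, because weak learning makes every history on the true path subjectively possible. Learnability gives δ-enforceable paths for all $\delta>0$ by Lemma 1, and hence an enforceable path by compactness.

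Given an enforceable path, apply Lemma 2 with $\delta=\varepsilon/3$ and $\ell=\ell(\varepsilon)$, and then Lemma 3 with $\kappa=(m+1)\ell(\varepsilon)$. This yields statements i and ii with the bounds of Theorem 3. ■

**Proof of Corollary 1.** Monotonicity follows from an argument in the style of Arrow and Levhari (1969); see also Cavounidis et al. (2025). Subtract $\phi_i$ from $u_i$, and put $W^\theta(t)=\sum_k\theta^ku_i(z_{t+k})$. Player $i$'s constraints at discount factor $\theta$ say that $W^\theta(t)$ is at least his best-reply payoff at $z_t$, which is nonnegative. For $\theta'>\theta$, comparing coefficients gives

$$W^{\theta'}(t)=W^\theta(t)+(\theta'-\theta)\sum_{j\ge1}(\theta')^{j-1}W^\theta(t+j)\ge W^\theta(t).$$

So enforceable paths remain enforceable.

Repetition of a pure stage-game equilibrium is always enforceable. If there is none, then at every profile some player gains at least a fixed $\Delta>0$ by deviating. Enforceability then requires $(1-\lambda)\Delta\le\lambda$, which fails for small $\lambda$. The description of the largest $\bar\lambda$ follows from monotonicity and Theorem 1. ■

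### B Proofs of Theorems 2 and 4

In this appendix and the next, the games constructed have a common discount factor and zero minmax payoffs before rescaling. Put $W_i(t)=\sum_k\lambda^ku_i(z_{t+k})$. Say that a path has *error* $\delta$ if each $W_i(t)$ is at least player $i$'s best-reply payoff at $z_t$, less $\delta$. This implies $W_i(t)\ge-\delta$. If payoffs in $[-\bar M,\bar M]$ are rescaled to $[0,1]$, error $\delta$ is the same as $(1-\lambda)\delta/(2\bar M)$-enforceability.

For a path in row $D$ of Figure 1, let $x_t=1$ if $R$ is played at date $t$, and $x_t=0$ otherwise. Write $S_k(t)=x_t+\dots+x_{t+k-1}$ and

$$X(t)=\sum_{k\ge0}\lambda^kx_{t+k}=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}S_k(t).\tag{2}$$

**Lemma 4** *In $G(\gamma,\beta)$, a path with error $\delta\le1$ stays in row $D$ and satisfies $\gamma-\delta\le X(t)\le\beta+\delta$ for all $t$. If it is periodic and plays $R$ with frequency $r$, then*

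$$\gamma-\delta\le A(r),\qquad B(r)\le\beta+\delta.\tag{3}$$

*Conversely, a path in row $D$ with $\gamma\le X(t)\le\beta$ for all $t$ is enforceable.*

**Proof.** We have $e<1/2$, and player 1's payoffs are at most $K$. Playing $(U,R)$ would give $W_1\le-M/2+K^2<-1$, so it never occurs. Player 2's remaining payoffs are at most $b$, and $b>1/K$. Playing $(U,L)$ would give $W_2\le-b(M-K)<-1$, so it never occurs either.

In row $D$, $W_1=X-eK$ and $W_2=bK-X$. Player 2's constraint reads $X\le\beta+\delta$. Player 1's constraint reads $X\ge\gamma-\delta$ when $L$ is played. When $R$ is played, $X$ is at least its value at the next $L$, or equals $K$ if there is none. So the lower bound holds at all dates.

For a periodic path, choose $t$ to maximize $S_t(0)-tr$. Then $S_k(t)\le\lfloor kr\rfloor$ for every $k$, so $X(t)\le A(r)$ by (2). A minimizing $t$ likewise gives $X(t)\ge B(r)$. This proves (3).

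For the converse, the only constraint not already covered is player 1's at $(D,R)$. It says that $W_1(t+1)\ge0$, which follows from $X(t+1)\ge\gamma$. ■

**Proof of Theorem 2.** If $\gamma\le A(\rho)$ and $B(\rho)\le\beta$, take $x_t=\lfloor(t+1)\rho\rfloor-\lfloor t\rho\rfloor$. Every $S_k(t)$ lies between $\lfloor k\rho\rfloor$ and $\lceil k\rho\rceil$, so the path is enforceable by (2) and Lemma 4.

Conversely, if the game is learnable, Theorem 1 and Lemma 2 give periodic paths with arbitrarily small error. Let $\rho$ be a limit point of their frequencies. Since $A$ is upper semicontinuous and $B$ is lower semicontinuous, (3) gives $\gamma\le A(\rho)$ and $B(\rho)\le\beta$.

Both $A$ and $B$ are strictly increasing. The least $\beta$ making $G(\gamma,\beta)$ learnable is therefore

$$\beta^*(\gamma)=B\big(\min\{\rho:A(\rho)\ge\gamma\}\big).$$

Let $r\in(0,1)$ be rational. Then $B(r)<A(r)+1$, whereas $B(\rho)\ge A(r)+1$ for every $\rho>r$. So $\beta^*$ is discontinuous at each of the infinitely many points $A(r)$.

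If the set of learnable games were semialgebraic, then $\beta^*$ would be a semialgebraic function of one variable. Such a function has only finitely many discontinuities (Bochnak, Coste and Roy 1998, ch. 2), a contradiction.

Finally, suppose that $\lambda>1/2$, so that $K-1>1$. As $\rho\downarrow0$, $B(\rho)\to1$. Infinitely many of the jumps thus lie in the region $\beta<K-1$, where MM\* holds, and the same argument applies there. ■

**Proof of Theorem 4.** Let $\rho=(3-\sqrt5)/2$, $\gamma=A(\rho)$ and $\beta=B(\rho)=\gamma+1$. The game is learnable by Theorem 2. If $\lambda\ge2/3$, then $\beta<B(1/2)=1/(1-\lambda^2)<K-1$, so MM\* holds.

Take an ε-solution of either kind in the theorem. Lemma 1 gives a periodic path with error $\delta$, where $\delta$ is a fixed multiple of $\varepsilon$. Let $p$ be its period and $r$ its frequency of $R$. Let $k^*$ be the largest $k$ with $(1-\lambda)\lambda^{k-1}>2\delta$, so that

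$$k^*=\frac{\log(1/\varepsilon)}{\log(1/\lambda)}-O(1).$$

*Period.* The convergents of $\rho$ alternate around it and have denominators $1,2,3,5,8,\dots$. So there is a convergent $h/k$ on the same side of $\rho$ as $r$, with $p<k\le3p$. It is closer to $\rho$ than any fraction with a smaller denominator, and hence lies strictly between $r$ and $\rho$.

If $r<\rho$, then $\lfloor kr\rfloor<h\le\lfloor k\rho\rfloor$, and (3) gives

$$\delta\ge A(\rho)-A(r)\ge(1-\lambda)\lambda^{k-1}.$$

If $r>\rho$, the same bound follows using $B$. Thus $k>k^*$, and $p>k^*/3$.

*Memory.* I first show that

$$\lfloor k\rho\rfloor\le S_k(t)\le\lceil k\rho\rceil\qquad\text{for all }t\text{ and all }k\le k^*.\tag{4}$$

Suppose that $S_k(t)\ge\lceil k\rho\rceil+1$ for some $t$, with $k$ as small as possible. For $1\le j<k$,

$$S_j(t)=S_k(t)-S_{k-j}(t+j)\ge\lceil k\rho\rceil+1-\lceil(k-j)\rho\rceil\ge\lceil j\rho\rceil .$$

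For $j\ge0$,

$$S_{k+j}(t)-\lceil(k+j)\rho\rceil\ge1+S_j(t+k)-\lceil j\rho\rceil .$$

Substituting in (2) and using Lemma 4 gives

$$\delta\ge X(t)-\beta\ge\lambda^{k-1}+\lambda^k\big(X(t+k)-\beta\big)\ge\lambda^{k-1}-\lambda^k(1+\delta).$$

Hence $k>k^*$. The lower bound in (4) follows on replacing $x_t$ by $1-x_t$ and $\rho$ by $1-\rho$.

Now suppose that the solution has memory $\kappa\le k^*$. By (4), any two blocks of the cycle of equal length at most $\kappa$ have sums differing by at most one. A set of binary words with this property, closed under taking subblocks, contains at most $\kappa+1$ words of length $\kappa$ (Lothaire 2002, Proposition 2.1.2).

But the cycle is generated by a pure vector with memory $\kappa$, so its $p$ successive blocks of length $\kappa$ are distinct. Therefore $\kappa\ge p-1>k^*/3-1$. This bound also holds trivially if $\kappa>k^*$. ■

### C Proof of Theorem 5

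I first check that learnability is equivalent to the existence of an enforceable path with three players. Lemma 1 and compactness give one direction.

For the other, among the first $n^3+1$ dates of an enforceable path, there are two whose value vectors differ by at most $1/n$ in each coordinate. Repeating the intervening block changes its continuation values by at most $1/(n(1-\lambda))$. This gives an $(\varepsilon/3)$-enforceable path of period $O(\varepsilon^{-3})$. The argument for statement i in Lemma 3, with each player expecting both opponents to minmax him, turns it into a pure ε-solution.

Now let $d(\omega,\omega')$ be an affine function on $\{0,1\}^n\times\{0,1\}^n$ with integer coefficients. Let $N\ge2^n$ be an integer exceeding the sum of their absolute values, including the constant term. A *run* is an infinite sequence with $d(\omega_k,\omega_{k+1})=0$ for every $k$. Implied constants below depend only on $\lambda$.

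**Lemma 5** *There is a three-player game with $O(\log N)$ actions per player, payoffs of absolute value $O(N^4\log N)$ and zero minmax payoffs, such that:*

*i. if there is a run, then there is an enforceable path; and*

*ii. every path with error $1/2$ eventually writes out a run, one vector in each round of $L=\Theta(\log N)$ periods, with the action profile identifying the position within the round.*

*For fixed rational $\lambda$, the game is computable in polynomial time.*

**Proof.** Let $L$ be the least integer with $\lambda^{3L}\le1/(9N^2)$. Then $\lambda^{-3L}=O(N^2)$ and $\lceil n/L\rceil=O(1)$.

*Moves.* A move $y$ consists of a clock reading $q\in\{0,\dots,3L-1\}$ and a string of $\lceil n/L\rceil$ bits. Write $q^+=q+1 \bmod 3L$. Call a sequence of moves *regular* if $q_{t+1}=q_t^+$ for all $t$.

In a regular sequence, number the complete rounds of $L$ periods consecutively, so that round $k$ starts at reading $kL\bmod3L$. Let $\omega_k$ be the first $n$ bits written in round $k$. Define

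$$D_k=\begin{cases}N\,d(\omega_k,\omega_{k+1})&\text{if }k\equiv0\pmod3,\\ d(\omega_k,\omega_{k+1})&\text{otherwise,}\end{cases}\qquad \Delta_k=D_{k+1}-D_k .$$

Suppose that $\Delta_k\ge0$ for every $k$. Then the bounded integer sequence $D_k$ is eventually constant. The constant is both a multiple of $N$ and smaller than $N$ in absolute value, so it is zero. Thus these inequalities force a tail of $(\omega_k)$ to be a run. I make player $i$ enforce those with $k\equiv i\pmod3$.

*Rewards.* For such $k$, $\Delta_k$ is an affine function of the bits in rounds $k$, $k+1$ and $k+2$, with coefficients depending only on $i$. Write it as $\sum_{s=0}^{3L-1}\psi_{i,s}(y_s)$, where $y_s$ is the move $s$ periods after round $k$ begins and $|\psi_{i,s}|\le2N^2$. For a move $y$ with reading $q$, put

$$r_i(y)=\lambda^{-s}\psi_{i,s}(y),\qquad s=(q-iL)\bmod3L .$$

For any sequence of moves, $R_i(t)=\sum_j\lambda^jr_i(y_{t+j})$ is bounded in absolute value by

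$$S=\frac{2N^2\lambda^{-3L}}{1-\lambda}=O(N^4).$$

In a regular sequence, at the start $t$ of a round $k\equiv i\pmod 3$, we have $R_i(t)=\sum_j\lambda^{3Lj}\Delta_{k+3j}$. Since $|\Delta_k|\le2N^2$, the choice of $L$ gives

$$|R_i(t)-\Delta_k|\le1/4.\tag{5}$$

Set $\theta_i(y)=0$ if $q\equiv iL\pmod{3L}$, and $\theta_i(y)=-S$ otherwise.

*The game.* Put $(\iota_1,\iota_2,\iota_3)=(1,-1,0)$, $J=6S/\lambda$ and $C=(2S+3LJ)/\lambda$. Define

$$\begin{aligned}\pi_i(y)&=r_i(y)+\iota_iJ(q-\lambda q^+)+(1-\lambda)C,\\ \bar\pi_i(y)&=\theta_i(y)+\iota_iJq+C .\end{aligned}$$

The choice of $C$ ensures that $\bar\pi_i(y)\ge\max\{\pi_i(y),0\}$. Let $P$ be the largest absolute value of these payoffs, and let $\bar M=1+P/(1-\lambda)=O(N^4\log N)$.

Each player chooses either a move or one of two *exits*, $H$ and $T$.

- If all three choose the same move $y$, player $i$ receives $\pi_i(y)$.
- In any other profile, a player who chooses a move receives $-\bar M$.
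- If player $i$ exits while both others choose the same move $y$, he receives $\bar\pi_i(y)$.
- If all three exit, players 1 and 2 play matching pennies with payoffs $\pm\bar M$.
- In all remaining cases, an exiting player receives zero.

An even mixture of the exits guarantees zero. If both opponents use that mixture, no action earns more than zero. So all minmax payoffs are zero.

*Paths with error 1/2.* Every profile has $u_1+u_2\le2P$, so $W_1+W_2\le2\bar M-2$. If all players exited, both $W_1$ and $W_2$ would have to be at least $\bar M-1/2$. Such profiles therefore never occur, and all payoffs on the path are at most $P$.

Any remaining profile other than a unanimous move gives some player $-\bar M$. That player has $W_i\le-\bar M+P/(1-\lambda)=-1$, which is also impossible. So the path consists of unanimous moves.

Put $Y(t)=\sum_j\lambda^j(q_{t+j}-\lambda q_{t+j}^+)$. The best-reply payoff at a unanimous move is $\bar\pi_i$, so the constraints are

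$$R_i(t)+\iota_iJ\big(Y(t)-q_t\big)\ge\theta_i(y_t)-1/2.\tag{6}$$

Those of players 1 and 2 imply $|Y(t)-q_t|<3S/J$. Since $Y(t)-q_t=\lambda\big(Y(t+1)-q_t^+\big)$, it follows that

$$|q_{t+1}-q_t^+|<\frac{3S}{J}\Big(1+\frac1\lambda\Big)\le1 .$$

The sequence is thus regular, and $Y(t)=q_t$ by telescoping. Now (5) and (6) give $\Delta_k\ge-3/4$, and hence $\Delta_k\ge0$, for every $k$. This proves ii.

*Runs.* Conversely, write a run as a regular sequence of unanimous moves. Every $\Delta_k$ is zero, so $R_i(t)=0$ whenever $\theta_i(y_t)=0$. At all other dates, $R_i(t)\ge-S$. Thus (6) holds without the term $-1/2$, and the path is enforceable. ■

**Proof of Theorem 5.** Rescale the game of Lemma 5 to $[0,1]$. By Lemma 1, there is a constant $c>0$ such that, whenever $\varepsilon\le c/(N^4\log N)$, the cycle of any pure ε-solution with an eventually periodic path has error $1/2$.

For part i, let $\omega$ consist of the binary digits of an integer $x\in\{0,\dots,2^{n-1}-1\}$ and one further bit $j$. Take

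$$d(\omega,\omega')=x'-x-1+2^{n-1}j,\qquad N=2^{n+1}.$$

Runs exist, so the game is learnable. In every run, $x$ increases by one modulo $2^{n-1}$ in each round. By Lemma 5, every periodic path with error $1/2$ has period at least $L2^{n-1}=\Omega(N\log N)$.

Given a small $\varepsilon$, choose the largest $n$ with $\varepsilon\le c/(N^4\log N)$. Then $N^4\log N=\Theta(1/\varepsilon)$, so there are $O(\log(1/\varepsilon))$ actions. The period is $\Omega\big(\varepsilon^{-1/4}(\log N)^{3/4}\big)$, which exceeds $\varepsilon^{-1/4}$ when $\varepsilon$ is small enough.

For part ii, I use periodic satisfiability. The input is a formula in conjunctive normal form on two Boolean vectors of equal length. The question is whether some infinite sequence of vectors satisfies it on every consecutive pair. This problem is PSPACE-complete (Orlin 1981; Papadimitriou 1994, ch. 19).

For each clause with $h$ literals, append $h-1$ slack bits to the vector. The clause holds exactly when these bits can be chosen to make

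$$(\text{number of true literals})-1-(\text{sum of the slack bits})$$

equal to zero. This expression is affine in $(\omega,\omega')$, and its absolute value is at most the largest clause length $\bar h$. Let $d$ be the sum of these expressions, weighted by distinct powers of $\bar h+1$. Then $d$ vanishes exactly when all of them do, so runs exist exactly for the positive instances.

We may take $\log N$ polynomial in the input size. If there is a run, the game of Lemma 5 is learnable. If there is none, no path has error $1/2$. Lemma 1 then rules out ε-solutions for

$$\varepsilon=\frac{(1-\lambda)^2}{4\bar M\max_i|\Sigma_i|},$$

a number with polynomially many bits. ■

## References

Abreu, D. 1988. "On the Theory of Infinitely Repeated Games with Discounting." *Econometrica* 56:383–396.

Abreu, D., and Y. Sannikov. 2014. "An Algorithm for Two-Player Repeated Games with Perfect Monitoring." *Theoretical Economics* 9:313–338.

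Arrow, K. J., and D. Levhari. 1969. "Uniqueness of the Internal Rate of Return with Variable Life of Investment." *Economic Journal* 79:560–566.

Berg, K., and M. Kitti. 2014. "Fractal Geometry of Equilibrium Payoffs in Discounted Supergames." *Fractals* 22:1450016.

Bochnak, J., M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry.* Berlin: Springer.

Borgs, C., J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, and C. Papadimitriou. 2010. "The Myth of the Folk Theorem." *Games and Economic Behavior* 70:34–43.

Bugeaud, Y., and A. Dubickas. 2005. "Fractional Parts of Powers and Sturmian Words." *Comptes Rendus Mathématique* 341:69–74.

Cavounidis, C., S. Ghosh, J. Hörner, E. Solan, and S. Takahashi. 2025. "Blackwell Equilibria in Repeated Games." arXiv:2501.05481.

Conitzer, V., and T. Sandholm. 2003. "Complexity Results about Nash Equilibria." In *Proceedings of the 18th International Joint Conference on Artificial Intelligence.* arXiv:cs/0205074.

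Kalai, E., and E. Lehrer. 1993. "Rational Learning Leads to Nash Equilibrium." *Econometrica* 61:1019–1045.

Kalai, E., and W. Stanford. 1988. "Finite Rationality and Interpersonal Complexity in Repeated Games." *Econometrica* 56:397–410.

Kang, E. H. 2026. "Reasonably Reasoning AI Agents Can Avoid Game-Theoretic Failures in Zero-Shot, Provably." arXiv:2603.18563.

Laurent, M., and A. Nogueira. 2018. "Rotation Number of Contracted Rotations." *Journal of Modern Dynamics* 12:175–191. arXiv:1704.05130.

Littman, M. L., and P. Stone. 2005. "A Polynomial-Time Nash Equilibrium Algorithm for Repeated Games." *Decision Support Systems* 39:55–66.

Lothaire, M. 2002. *Algebraic Combinatorics on Words.* Cambridge: Cambridge University Press.

Nachbar, J. H. 1997. "Prediction, Optimization, and Learning in Repeated Games." *Econometrica* 65:275–309.

———. 2005. "Beliefs in Repeated Games." *Econometrica* 73:459–480.

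Noguchi, Y. 2015. "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium." *Econometrica* 83:353–373.

Norman, T. W. L. 2022. "The Possibility of Bayesian Learning in Repeated Games." *Games and Economic Behavior* 136:142–152.

Orlin, J. B. 1981. "The Complexity of Dynamic Languages and Dynamic Optimization Problems." In *Proceedings of the 13th ACM Symposium on Theory of Computing,* 218–227.

Papadimitriou, C. H. 1994. *Computational Complexity.* Reading, MA: Addison-Wesley.
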